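# On the density of the Dirichlet posterior mean in circular mixtures and its applications

Claude

*Autonomous unpublished manuscript*

Consider a sample from a location mixture on the circle. The kernel is positive, its Fourier coefficients \(\lambda_j\) are positive and fall at least geometrically, and the mixing density is bounded away from zero and infinity. We take a fixed Dirichlet hyperprior with a positive analytic base density and study the posterior mean \(\hat\omega\) of the mixing distribution. Up to vanishing terms, its \(L_1\) error has the exact order \(\max_j\min(\sqrt n\lambda_j,1/(\sqrt n\lambda_j))\). If the base is uniform and \(\lambda_{j+1}/\lambda_j\to0\), we find the shape of \(\hat\omega\) when this quantity stays positive: it is the true density times an explicit random wave. For the wrapped normal kernel, along a set of sample sizes of logarithmic density one, \(\hat\omega\) is rate minimax for every Hölder smoothness at once and converges faster than the posterior contracts. We also determine when the Bayes empirical Bayes rule is asymptotically optimal for every bounded loss.

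## 1. Introduction

An empirical Bayes problem [Robbins (1956)] consists of independent pairs \((\theta_i,X_i)\). The unobserved \(\theta_i\) have an unknown law \(\omega_0\), and the law of \(X_i\) given \(\theta_i\) is known. Once a hyperprior is placed on the unknown law, its posterior mean \(\hat\omega\) serves both as an estimate of \(\omega_0\) and as the prior for the next decision. For a compact state space, and under continuity, integrability and identifiability conditions, Datta (1991) proved that \(\hat\omega\) converges weakly to \(\omega_0\) in probability for every hyperprior of full support. His worked example is the Dirichlet hyperprior of Ferguson (1973).

In that example \(\hat\omega\) has a feature which no posterior draw shares. The draws are discrete, but \(\hat\omega\) has a density whenever the base measure does. We ask what this density looks like and how well it estimates the density of \(\omega_0\).

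Later work on the mixing distribution has mostly concerned posterior contraction. Wasserstein rates were obtained by Nguyen (2013) and Gao and van der Vaart (2016), and Scricciolo (2018) carried such a rate over to \(\hat\omega\). For the normal kernel on the line, Nguyen's rate is \((\log n)^{-1/2}\). Ascolani (2026) and Nguyen, Le, Bariletto and Ho (2026) obtained finer results for discrete \(\omega_0\). To estimate a mixing density, or to profit from its smoothness, one usually builds smoothing into the model; see Donnet, Rivoirard, Rousseau and Scricciolo (2018), Rousseau and Scricciolo (2024) and Kim and Sen (2026). Contraction cannot answer our question, because every posterior draw is singular to an absolutely continuous \(\omega_0\).

In this paper we answer it for location mixtures on the circle whose kernel has Fourier coefficients \(\lambda_j\) falling at least geometrically. The data determine the \(j\)th Fourier coefficient of \(\omega_0\) to within about \(1/(\sqrt n\lambda_j)\). Coefficients with \(\sqrt n\lambda_j\) large are learned. Those with \(\sqrt n\lambda_j\) small are integrated out, and this turns out to produce the maximum entropy extension of Burg (1975). A coefficient with \(\sqrt n\lambda_j\) near one is fitted to noise. We call this last case *resonance*.

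Under the conditions of Section 3, resonance is the only obstacle to \(L_1\) convergence. For the wrapped normal kernel and a mixing density of smoothness \(\kappa\), \(\hat\omega\) attains the minimax Wasserstein rate \((\log n)^{-(\kappa+1)/2}\) along a set of sample sizes of logarithmic density one. The mean distance of a posterior draw from \(\omega_0\) remains at least of order \((\log n)^{-1/2}\).

The key step is a description of the hyperprior by orthogonal polynomials, based on a theorem of Killip and Nenciu (2004). Gamboa and Rouault (2010) noted that the random measures in that theorem are mixtures of Dirichlet processes. Hardy and Lambert (2021) studied the limiting regime that we use, and Nakano, Trinh and Trinh (2026) obtained Dirichlet limits for the classical ensembles on the line. An asymptotic link between Bayes estimates and maximum entropy appears in Gamboa and Gassiat (1997).

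Section 2 gives this description. The main results are stated in Section 3 and proved in Section 6. Section 4 contains the applications and Section 5 some examples.

## 2. The Bayes model on the circle

Let \(\Theta=\mathcal X=\mathbb R/2\pi\mathbb Z\), with uniform probability \(\mu\), and identify \(\theta\) with \(z=e^{i\theta}\). Densities and \(\|\cdot\|_2\) refer to \(\mu\). The total variation norm, which is the \(L_1\) norm for densities, is \(\|\cdot\|\). Fix a positive continuous density \(f\). For a probability \(\omega\), put
\[
p_\omega(x)=\int f(x-\theta)\,d\omega(\theta),\qquad c_j=c_j(\omega)=\int e^{-ij\theta}\,d\omega(\theta).
\]
Let \(\Lambda\) be the Dirichlet hyperprior with parameter \(\alpha h\mu\), where \(\alpha>0\) and \(h\) is a probability density. The posterior \(\hat\Lambda\) has \(\Lambda\)-density proportional to \(\prod_{i\le n}p_\omega(X_i)\), and \(\hat\omega_n=\int\omega\,d\hat\Lambda\). This \(\Lambda\)-density is bounded, so \(\hat\omega_n\) has a density \(\hat g_n\).

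We recall some standard facts from Simon (2005). For \(\omega\) of infinite support, let \(\Phi_j\) be the monic orthogonal polynomial of degree \(j\). It minimizes \(\int|\Phi|^2d\omega\) over monic \(\Phi\) of that degree, the minimum being \(v_j\), and its zeros lie in the open unit disc. Put \(\Phi_j^*(z)=z^j\overline{\Phi_j(1/\bar z)}\) and \(b_j=\Phi_j/\Phi_j^*\). The Verblunsky coefficients \(\gamma_1,\gamma_2,\dots\) lie in the open disc and satisfy
\[
\Phi_j=z\Phi_{j-1}-\bar\gamma_j\Phi_{j-1}^*,\qquad \Phi_j^*=\Phi_{j-1}^*(1-\gamma_jzb_{j-1}),\qquad v_j=\prod_{i\le j}(1-|\gamma_i|^2).\tag{2.1}
\]
The measure with coefficients \(\gamma_1,\dots,\gamma_j,0,0,\dots\) is \(B_j\omega=v_j|\Phi_j|^{-2}\mu\). It is Burg's extension of \(c_1,\dots,c_j\). The vectors \((\gamma_1,\dots,\gamma_j)\) and \((c_1,\dots,c_j)\) determine each other, and
\[
c_j(\omega)=c_j(B_{j-1}\omega)+v_{j-1}\gamma_j.\tag{2.2}
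\]
Let \(\mathcal S\) be the compact space of analytic maps from the open disc to its closure. The Schur functions \(S_j\in\mathcal S\) of \(\omega\) satisfy
\[
\frac{1+zS_0}{1-zS_0}=1+2\sum_{j\ge1}c_jz^j,\qquad S_{j-1}=\frac{\gamma_j+zS_j}{1+\bar\gamma_jzS_j}.\tag{2.3}
\]
If \(\omega\) has exactly \(m\) support points \(\theta_l\), these recursions stop with \(|\gamma_m|=1\), \(S_{m-1}=\gamma_m\) and \(\Phi_m^*=\prod_l(1-e^{-i\theta_l}z)\).

Let \(\nu\) be the probability on the disc with Lebesgue density \((\alpha/\pi)(1-|\gamma|^2)^{\alpha-1}\). Write \(|\psi|_\rho=\max_{|z|\le\rho}|\psi(z)|\). Analytic logarithms are taken to vanish at \(0\).

**Proposition 2.1.** (a) *Let \(h\) be positive and real analytic. There are \(\rho<1\) and a real linear functional \(\mathcal L\), with \(|\mathcal L\psi|\le C|\psi|_\rho\), such that for every \(k\ge0\) the \(\Lambda\)-law of \((\gamma_1,\dots,\gamma_k,S_k)\) is proportional to*
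\[
\exp\{\mathcal L\log\Phi_k^*+\mathcal L\log(1-zb_kS_k)\}\,d(\nu^k\times\Pi_k).\tag{2.4}
\]
*Here \(\Pi_k\) is a probability on \(\mathcal S\) invariant under the maps \(S\mapsto e^{it}S\).*

(b) *If \(\gamma_1,\dots,\gamma_k\) are fixed and \(S_k\) has such an invariant law, the mean of \(\omega\) is \(B_k\omega\).*

(c) *If \(h=1\), then \(\mathcal L=0\). Thus the \(\gamma_j\) are i.i.d. with law \(\nu\), and \(E_\Lambda(\omega\mid c_1,\dots,c_k)=B_k\omega\).*

**Proof.** (a) Let \(U(\theta)=\int\log|e^{i\theta}-e^{i\phi}|\,h(\phi)\,d\mu(\phi)\) and \(V=\log h-2\alpha U\). Both are real analytic, so \(V=V_0+2\operatorname{Re}\sum_{l\ge1}V_le^{-il\theta}\) with geometrically small \(V_l\). Define
\[
\mathcal L\Big(\sum\psi_lz^l\Big)=-2\operatorname{Re}\sum lV_l\psi_l.
\]
Cauchy's estimates give the bound on \(\mathcal L\). For a measure with \(m\) support points, \(\mathcal L\log\Phi_m^*=\sum_l(V(\theta_l)-V_0)\).

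Draw \(m\) points with joint density proportional to \(\prod_{l<l'}|e^{i\theta_l}-e^{i\theta_{l'}}|^{2\alpha/m}\). Independently give them Dirichlet\((\alpha/m,\dots,\alpha/m)\) weights. Killip and Nenciu (2004, Proposition 4.2) proved that the Verblunsky coefficients of this measure are independent, that \(\gamma_m\) is uniform on the circle, and that for \(j<m\) the density of \(\gamma_j\) is proportional to \((1-|\gamma|^2)^{\alpha(1-j/m)-1}\). Let \(\Lambda_m\) be this law reweighted by \(\exp\sum V(\theta_l)\).

We first show that \(\Lambda_m\to\Lambda\) weakly. Under \(\Lambda_m\), the density of the points with respect to \((h\mu)^m\) is proportional to \(e^{\mathcal E}\), where
\[
\mathcal E=\frac\alpha m\sum_{l\ne l'}\log|e^{i\theta_l}-e^{i\theta_{l'}}|-2\alpha\sum_lU(\theta_l).
\]
With \(I=\int Uh\,d\mu\), the \((h\mu)^m\)-mean of \(\mathcal E\) is \(-\alpha(m+1)I\). The function \(u(\theta)=\log|1-(1-1/m)e^{i\theta}|\) has nonpositive Fourier coefficients and \(u(0)=-\log m\). Uniformly in \(\theta\), it satisfies \(\log|1-e^{i\theta}|\le u(\theta)+O(1/m)\) and \(u*h=U+O(1/m)\). Let \(H_m\) be the empirical law of the points. Expanding \(\iint u(\theta-\phi)\,d(H_m-h\mu)^2\le0\) gives
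\[
\mathcal E\le-\alpha mI+\alpha\log m+O(1).
\]
By Jensen's inequality the normalized density is therefore at most \(Cm^\alpha\). Hoeffding's inequality now shows that \(H_m\to h\mu\) weakly in probability. Given the points, \(\omega\) is Dirichlet with parameter \(\alpha H_m\). The Dirichlet law is weakly continuous in its parameter [Sethuraman and Tiwari (1982)], so \(\Lambda_m\to\Lambda\).

By (2.1) and (2.3), the function \(\Phi_j^*-z\Phi_jS_j\) is multiplied by \(1+\bar\gamma_jzS_j\) in passing from \(j-1\) to \(j\). Hence
\[
\Phi_m^*=\Phi_k^*\,(1-zb_kS_k)\prod_{j=k+1}^{m-1}(1+\bar\gamma_jzS_j).
\]
The last product depends only on \(\gamma_{k+1},\dots,\gamma_m\). Multiplying all of these by \(e^{it}\) leaves it unchanged and multiplies \(S_k\) by \(e^{it}\). Thus (2.4) holds for \(\Lambda_m\), with an invariant \(\Pi_{k,m}\) and with \(\nu^k\) replaced by a product law converging to it. Both the exponent in (2.4) and \(\omega\) are continuous functions on the compact product of the closed polydisc and \(\mathcal S\). Passing to a subsequence along which \(\Pi_{k,m}\) converges proves (a).

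(b) For fixed \(|z|<1\), \((1+zS_0)/(1-zS_0)\) is a holomorphic function of the number \(S_k(z)\) on the closed disc. By the mean value property, its mean is its value at \(S_k=0\).

(c) In this case \(U=V=0\). □

## 3. Behavior of the posterior mean

From now on the \(X_i\) are i.i.d. with density \(p_0=p_{\omega_0}\), and \(P\) and \(E\) refer to their law. A superscript \(0\) marks objects belonging to \(\omega_0\). We assume the following.

**A1.** The density \(f\) is positive, continuous and even. For some \(q<1\), its Fourier coefficients satisfy \(0<\lambda_{j+1}\le q\lambda_j\) for all \(j\ge0\).

**A2.** The base density \(h\) is positive and real analytic, and \(\alpha>0\) is fixed.

**A3.** \(\omega_0\) has a density \(g\) with \(a\le g\le1/a\) for some \(0<a<1\).

For large \(n\), put
\[
s_j=\sqrt n\,\lambda_j,\qquad k_n=\max\{j:s_j\ge1\},\qquad \delta_n=n^{-1/2}(\log n)^4,
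\]
\[
r_n=\max_j\min(s_j,1/s_j)=\max(1/s_{k_n},\,s_{k_n+1}).
\]
Note that \(k_n\to\infty\). By Szegő's theorem, \(v_j^0\downarrow\exp\int\log g\,d\mu\), so
\[
\beta_j^2:=\log v_j^0-\int\log g\,d\mu=-\sum_{i>j}\log(1-|\gamma_i^0|^2)\downarrow0.
\]
Let \(\eta_j=\beta_{\lfloor j/2\rfloor}+\rho^{j/2}\), which also tends to zero.

**Theorem 3.1.** *Assume A1–A3, and let \(R_n=(E\|\hat\omega_n-\omega_0\|^2)^{1/2}\). There are \(C\) and \(n_0\), depending only on \(f,\alpha,h\) and \(a\), such that for \(n\ge n_0\),*
\[
r_n/C-C\delta_n\le R_n\le C(r_n+\eta_{k_n}+\delta_n).
\]

A set \(\mathcal N\) of integers has logarithmic density one if \(\sum_{n\le m,\,n\notin\mathcal N}1/n=o(\log m)\).

**Corollary 3.1.** *Assume A1–A3. Along a sequence of sample sizes tending to infinity, \(\|\hat\omega_n-\omega_0\|\to0\) in probability if and only if \(r_n\to0\). This never holds along all integers. If \(\lambda_{j+1}/\lambda_j\to0\), it holds along a set of logarithmic density one which depends only on \(f\). If \(\inf_j\lambda_{j+1}/\lambda_j>0\), it holds along no sequence.*

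**Proof.** The equivalence follows from Theorem 3.1, since the distance is bounded. We have \(r_n\to1\) along \(n=\lceil\lambda_j^{-2}\rceil\), and always \(r_n^2\ge\lambda_{k_n+1}/\lambda_{k_n}\).

If the ratios tend to zero, choose \(t_j\uparrow\infty\) with \(jt_j=o(\log(1/\lambda_j))\), and let
\[
\mathcal N=\{n:r_n\le\exp(-t_{k_n})\}.\tag{3.1}
\]
Any \(n\le m\) outside \(\mathcal N\) has \(|\log(n\lambda_j^2)|<2t_{k_m}\) for some \(j\le k_m+1\). The sum of \(1/n\) over such \(n\) is \(O(k_mt_{k_m})=o(\log m)\). □

The next theorem describes resonance. Let \(\mathcal P(\gamma)=(1-|\gamma|^2)/|1-\gamma|^2\) be the Poisson kernel.

**Theorem 3.2.** *Assume A1–A3, \(h=1\) and \(\lambda_{j+1}/\lambda_j\to0\). Let \(n\to\infty\) along a sequence on which \(\sqrt n\lambda_j\to s\in(0,\infty)\) for some \(j=j_n\). Put*
\[
\tau=s\exp\int\Big(\log g-\tfrac12\log p_0\Big)d\mu,\qquad
K_Z(w)=\frac{\int\mathcal P(\gamma w)\,e^{-|Z-\tau\gamma|^2}\,d\nu(\gamma)}{\int e^{-|Z-\tau\gamma|^2}\,d\nu(\gamma)},\quad|w|=1.
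\]
*There are random variables \(Z_n\), converging in law to a standard complex normal \(Z\) with \(E|Z|^2=1\), such that*
\[
\int\big|\hat g_n-g\,K_{Z_n}(zb_{j-1}^0)\big|\,d\mu\to0\quad\text{in probability}.\tag{3.2}
\]
*Moreover, \(\|\hat\omega_n-\omega_0\|\) converges in law to \(\int|K_Z-1|\,d\mu\), which is almost surely positive.*

**Remark 3.1.** The function \(zb_{j-1}^0\) winds \(j\) times around the circle, and equals \(z^j\) when \(g=1\). Thus \(\hat g_n\) is asymptotically \(g\) times a wave with \(j\) periods, even when the prior guess is correct. For the kernels and base of Theorem 3.2, the two theorems give every subsequential limit law of the error.

**Remark 3.2.** The upper bound rests on the rotation invariance of \(\Pi_k\). We make no claim for an interval, or for kernels whose Fourier coefficients decay polynomially.

## 4. Applications

### 4.1. Estimation of a mixing density

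Let \(d_W\) be the Wasserstein distance of order one. For \(\kappa>0\), let \(\mathcal G\) consist of the densities which satisfy A3 and have Hölder norm of order \(\kappa\) at most \(1/a\).

**Theorem 4.1.** *Let \(f\) be wrapped normal, so that \(\lambda_j=e^{-\sigma^2j^2/2}\), and assume A2. There is a set \(\mathcal N\) of logarithmic density one, depending only on \(\sigma\), such that for every \(\kappa\) and \(a\), as \(n\to\infty\) in \(\mathcal N\),*
\[
\sup_{\mathcal G}E\|\hat\omega_n-\omega_0\|=O\big((\log n)^{-\kappa/2}\big),\qquad
\sup_{\mathcal G}E\,d_W(\hat\omega_n,\omega_0)=O\big((\log n)^{-(\kappa+1)/2}\big).
\]
*Both rates are minimax. In contrast, for all large \(n\) and every \(g\in\mathcal G\),*
\[
E\int d_W(\omega,\omega_0)\,d\hat\Lambda\ge(\log n)^{-1/2}/C.
\]

**Proof.** Here \(k=k_n=\lfloor\sqrt{\log n}/\sigma\rfloor\). Use (3.1) with \(t_j=\sqrt j\).

For large \(j\), Jackson's theorem gives a positive trigonometric polynomial \(u\) of degree at most \(j\) with \(|gu-1|\le Cj^{-\kappa}\). By the Fejér–Riesz theorem, \(u=|\Phi|^2\exp\int\log u\,d\mu\) for a monic \(\Phi\) of degree \(j\). The minimum property of \(v_j^0\) yields
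\[
\beta_j^2\le\int(gu-1-\log gu)\,d\mu\le Cj^{-2\kappa}.\tag{4.1}
\]
Theorem 3.1 now gives the first rate. Jackson's theorem applied to Lipschitz test functions gives
\[
d_W(\hat\omega_n,\omega_0)\le Ck^{-1}\|\hat\omega_n-\omega_0\|+C\sum_{j\le k/2}|c_j(\hat\omega_n)-c_j^0|.
\]
In the sum \(s_j\ge n^{3/8}\), so its mean is \(O(kn^{-3/8}\log n)\) by Lemma 6.3. This gives the second rate.

The minimax lower bounds are of a standard kind [cf. Efromovich (1997)]. For small \(\epsilon\), the densities \(1\) and \(1+\epsilon k^{-\kappa}\cos((k+1)\theta)\) lie in \(\mathcal G\). Their two distances have orders \(k^{-\kappa}\) and \(k^{-\kappa-1}\), while the chi-squared divergence of their mixtures is at most \(\epsilon^2/n\). Le Cam's two-point bound applies.

Finally, \(|c_{k+1}-c_{k+1}^0|^2\le2(k+1)\,d_W(\omega,\omega_0)\). The last assertion therefore follows from Lemma 6.5. □

**Remark 4.1.** The same rates hold for all \(n\) if one uses only the first \(m=\lceil1/(\lambda_{k_n-1}\lambda_{k_n})\rceil\) observations. Indeed, \(k_m=k_n-1\) and \(r_m=O(e^{-\sigma^2k_n/2})\). At resonance, discarding data thus improves the Bayes estimate.

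### 4.2. Empirical Bayes problem

At stage \(n+1\) the Bayes empirical Bayes rule plays Bayes versus \(\hat\omega_n\) [Datta (1991), Section 4.2]. Its regret is its risk minus the Bayes risk under \(\omega_0\). It is asymptotically optimal if the regret tends to zero. We consider losses for which component Bayes rules exist.

**Theorem 4.2.** *Assume A1–A3. Along a sequence of sample sizes tending to infinity, the Bayes empirical Bayes rule is asymptotically optimal for every bounded loss if and only if \(r_n\to0\).*

**Proof.** For a loss with values in \([0,1]\), the risks of any component rule under \(\hat\omega_n\) and \(\omega_0\) differ by at most \(\|\hat\omega_n-\omega_0\|/2\). The regret is therefore at most \(R_n\).

Conversely, let \(g_x\) and \(\hat g_x\) be the densities of \(\theta\) given \(X=x\) under the priors \(g\) and \(\hat g_n\). Choose a constant \(A\) bounding all the \(g_x\). Let the actions be the Borel functions \(u:\Theta\to[0,A]\), with loss \(\int u^2d\mu-2u(\theta)\). The Bayes action versus \(\hat\omega_n\) is \(\min(\hat g_x,A)\), and its conditional regret is
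\[
\|\min(\hat g_x,A)-g_x\|_2^2\ge\Big(\int(g_x-\hat g_x)_+\,d\mu\Big)^2=\tfrac14\|\hat g_x-g_x\|^2.
\]
Dividing by \(f(x-\cdot)\) and renormalizing shows that \(\|\hat g_n-g\|\le2(\max f/\min f)\|\hat g_x-g_x\|\). The regret is thus at least \(R_n^2/C\). Apply Theorem 3.1. □

In particular, the continuity condition on the risk in Corollary 4.1 of Datta (1991) cannot be replaced by boundedness of the loss.

## 5. Examples

The following kernels satisfy A1. We assume A2 and A3.

**Example 5.1** (Wrapped normal). Resonance occurs at \(n\asymp e^{\sigma^2j^2}\). By Theorem 3.1 and (4.1), \(R_n\) is of order one at these sizes. For \(g\in\mathcal G\) it falls to \(O(j^{-\kappa})\) at their geometric midpoints.

**Example 5.2** (Von Mises). Let \(f(x)\propto e^{\sigma\cos x}\), with \(\sigma>0\). Then \(\lambda_j=I_j(\sigma)/I_0(\sigma)\) in terms of modified Bessel functions, and \(\lambda_{j+1}/\lambda_j\sim\sigma/(2j)\). Consistency in \(L_1\) holds along a set of logarithmic density one. However smooth \(g\) is, \(R_n\ge(\log\log n/\log n)^{1/2}/C\) for all large \(n\). If \(g\) is Hölder of order \(1/2\), this order is attained at \(n=\lceil1/(\lambda_j\lambda_{j+1})\rceil\).

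**Example 5.3** (Wrapped Cauchy). Here \(\lambda_j=q^j\) and \(r_n\ge\sqrt q\). The posterior mean converges weakly by Datta's theorem, but no subsequence is \(L_1\) consistent.

## 6. Proofs

Throughout, \(n\) is large and \(C\) denotes constants depending only on \(f,\alpha,h\) and \(a\). Put \(d_j=\sum_{i\le j}|c_i-c_i^0|\).

**Lemma 6.1.** *Any \((c_1,\dots,c_j)\in\mathbb C^j\) with \(d_j\le a/4\) belongs to a probability \(\omega\) of infinite support, and*

(a) \(|v_j/v_j^0-1|\le2d_j/a\), \(\ a/2\le v_j\le1\) *and* \(\|\Phi_j-\Phi_j^0\|_2\le Cd_j\);

(b) \(\|B_j\omega-\omega_0\|\le C(d_j+\beta_j)\);

(c) \(|\log\Phi_j^*|_\rho\le C\) *and* \(|b_j|_\rho\le C(d_j+\eta_j)\).

**Proof.** Take the density \(\tilde g=g+2\operatorname{Re}\sum_{l\le j}(c_l-c_l^0)z^l\). It satisfies \(|\tilde g/g-1|\le u:=2d_j/a\le1/2\).

(a) The bounds on \(v_j\) follow from its minimum property and \(v_j^0\ge a\). Let \(\|\cdot\|_g\) be the norm of \(L_2(\omega_0)\). The difference \(\Phi_j-\Phi_j^0\) is orthogonal to \(\Phi_j^0\) under \(g\) and to \(\Phi_j\) under \(\tilde g\). Hence
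\[
\|\Phi_j-\Phi_j^0\|_g^2=\int\Phi_j\overline{(\Phi_j-\Phi_j^0)}\,(g-\tilde g)\,d\mu\le u\|\Phi_j\|_g\|\Phi_j-\Phi_j^0\|_g.
\]
Now use \(\|\Phi_j\|_g^2\le2v_j\le2\).

(b) Let \(t=g|\Phi_j|^2/v_j\). Since \(\int\log|\Phi_j|\,d\mu=0\),
\[
\int(t-1-\log t)\,d\mu=\beta_j^2+\Big(\frac{v_j^0}{v_j}-1-\log\frac{v_j^0}{v_j}\Big)+\frac{\|\Phi_j-\Phi_j^0\|_g^2}{v_j}\le\beta_j^2+Cd_j^2.
\]
Also \(\|B_j\omega-\omega_0\|=2\int g(1-1/t)_+\,d\mu\) and \((1-1/t)_+^2\le2(t-1-\log t)\). Apply the Cauchy–Schwarz inequality.

(c) We have \(\|\Phi_j^*\|_2^2\le2/a\), so \(\log|\Phi_j^*|\le C\) on \(|z|\le(1+\rho)/2\). The Borel–Carathéodory inequality gives the first bound. By (2.1), \(b_i=(zb_{i-1}-\bar\gamma_i)/(1-\gamma_izb_{i-1})\), whence \(|b_i|_\rho\le\rho|b_{i-1}|_\rho+|\gamma_i|\). Since \(\bar\gamma_i=-\Phi_i(0)\), part (a) gives \(|\gamma_i|\le|\gamma_i^0|+Cd_j\le\beta_{i-1}+Cd_j\). Iterate from \(i=\lfloor j/2\rfloor+1\). □

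**Lemma 6.2.** *The following hold under \(\Lambda\).*

(a) *The conditional law of \(\gamma_j\) given its predecessors has a \(\nu\)-density between \(1/C\) and \(C\).*

(b) *Let \(\varpi_j\) be the continuous Lebesgue density of \((c_1,\dots,c_j)\) on its open range, and \(\varpi_j^0\) its value at the true vector, with \(\varpi_0^0=1\). Then \(\varpi_j^0\ge\varpi_{j-1}^0/C\). If \(d_j\le a/4\), then*
\[
|\log(\varpi_j/\varpi_j^0)|\le C+C\sum_{i\le j}d_i,
\]
*and the first term on the right can be omitted when \(h=1\).*

(c) *If \(d_j\le a/4\), then \(\|E_\Lambda(\omega\mid c_1,\dots,c_j)-\omega_0\|\le C(d_j+\eta_j)\).*

**Proof.** The second term in the exponent of (2.4) is bounded in absolute value by \(C|b_j|_\rho\le C\). The \(\nu^j\)-density of \((\gamma_1,\dots,\gamma_j)\) is therefore \(\chi_j=A_j\exp(\mathcal L\log\Phi_j^*+O(1))\) for a constant \(A_j\). By (2.1), \(\chi_j/\chi_{j-1}=(A_j/A_{j-1})e^{O(1)}\). This ratio has \(\nu\)-integral one, which proves (a).

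The triangular change of variables (2.2) gives
\[
\varpi_j=\chi_j\,(\alpha/\pi)^j\,v_j^{\alpha-1}\prod_{i<j}v_i^{-2}.
\]
Now (b) follows from (a) and Lemma 6.1(a), (c).

Finally, the conditional law of \(S_j\) is within \(C|b_j|_\rho\) of \(\Pi_j\) in total variation. Proposition 2.1(b) and Lemma 6.1(b), (c) give (c). □

We next replace the likelihood by a Gaussian one. Let \(N\asymp\log n\) be the least integer with \(4\sum_{j>N}q^j\le n^{-2}\). Regard \(\mathbb C^N\) as real Euclidean space, and define
\[
x=\big(s_j(c_j-c_j^0)\big)_{1\le j\le N},\qquad T_x=2\operatorname{Re}\sum_{j=1}^Nx_jz^j.
\]
Then \(|p_\omega-p_0-n^{-1/2}T_x|\le n^{-2}\). Define a random vector \(W\) and a symmetric matrix \(Q\) by
\[
\langle W,x\rangle=n^{-1/2}\sum_{i=1}^n\frac{T_x}{p_0}(X_i),\qquad\langle x,Qx\rangle=\int\frac{T_x^2}{p_0}\,d\mu.
\]
The vector \(W\) has mean zero and covariance \(Q\), and the eigenvalues of \(Q\) lie in \([1/C,C]\). Put
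\[
L(x)=\exp\{\langle W,x\rangle-\tfrac12\langle x,Qx\rangle\}.
\]
Let \(\Lambda^*\) be the probability proportional to \(L(x)\,d\Lambda\), and let \(\omega^*\) be its mean.

**Lemma 6.3.** *With probability at least \(1-1/n\), \(\|\hat\Lambda-\Lambda^*\|\le C\delta_n\). Moreover, \(E\int|x|^2d\hat\Lambda\le C(\log n)^2\).*

**Proof.** Let \(\langle x,\tilde Qx\rangle=n^{-1}\sum_i(T_x/p_0)^2(X_i)\). Apply Hoeffding's inequality to each entry of \(W\) and \(\tilde Q\). With probability at least \(1-1/n\), \(|W|\le C\log n\) and \(\tilde Q-Q\) has operator norm at most \(Cn^{-1/2}(\log n)^{3/2}\). We work on this event.

The log likelihood ratio is \(\ell=\sum\log(1+u_i)\), where \(u_i=(p_\omega/p_0)(X_i)-1\) lies in a fixed compact subset of \((-1,\infty)\). We have
\[
\sum u_i=\langle W,x\rangle+O(1/n),\qquad\sum u_i^2=\langle x,\tilde Qx\rangle+O(1/n).
\]
Since \(\log(1+u_i)\le u_i-u_i^2/C\), both \(\ell\) and \(\log L\) are at most \(C|x|\log n-|x|^2/C+C\). Fix \(A\). On \(|x|\le A\log n\) we have \(\max|u_i|=O(n^{-1/2}(\log n)^{3/2})\), and Taylor's theorem gives \(\ell-\log L=O(\delta_n)\).

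By Lemma 6.2(b), the set \(\{|c_j-c_j^0|\le1/(nN),\ j\le N\}\) has \(\Lambda\)-mass at least \(\exp(-C(\log n)^2)\). On it \(|x|\le1\), so both exponents are at least \(-C\log n\). For large \(A\), both posteriors therefore give mass at most \(1/n\) to \(\{|x|>A\log n\}\). This proves the first assertion. The second follows because \(|x|^2\le Cn\) always. □

The next lemma removes the logarithmic loss from this localization. Fix \(1\le k<N\) with \(s_k\ge1\) and \(s_{k+1}\le s^*\). Constants may now depend on \(s^*\). Write \(y=(x_1,\dots,x_k)\), padded with zeros where needed. Since \(|x_l|\le2s_l\),
\[
|\log L(x)-\log L(y)|\le\Psi(y):=2\sum_{l=k+1}^Ns_l\,|(W-Qy)_l|+Cs_{k+1}^2.\tag{6.1}
\]
With \(\epsilon=a(1-\sqrt q)/4\), let
\[
G=\{y:|y_j|\le\epsilon\sqrt{s_j}\text{ for all }j\le k\}.
\]
The first \(j\) of these constraints imply
\[
d_j\le(a/4)\,s_j^{-1/2},\qquad\sum_{i\le j}d_i\le Cs_j^{-1/2}.\tag{6.2}
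\]
Let \(\Gamma\) be the normal law on \(\mathbb C^k\) with density proportional to \(L(y)\). Write \(\bar P\) and \(\bar E\) for the joint law of the data and \(y\sim\Gamma\). Put
\[
M=\varpi_k^0\prod_{j=1}^ks_j^{-2}\int_{\mathbb C^k}L(y)\,dy,\qquad D=\frac1M\int L(x)\,d\Lambda,\qquad Y=\frac1M\int_{G^c}L(x)\,d\Lambda.
\]
Define the subprobability \(\Lambda^\circ=\int_G\Lambda(\cdot\mid y)\,d\Gamma(y)\). By Lemma 6.2(b) and (6.2), on \(G\),
\[
M^{-1}L(y)\,d\Lambda=(\varpi_k/\varpi_k^0)\,d\Lambda^\circ,\qquad1/C\le\varpi_k/\varpi_k^0\le C.\tag{6.3}
\]

**Lemma 6.4.** (a) *For each fixed \(t\), the \(\bar E\)-means of \(e^{t|y_j|}\), \(e^{t|(W-Qy)_l|}\) and \(e^{t\Psi}\) are bounded uniformly in \(n,k,j,l\). Also \(\bar E\Psi^4\le Cs_{k+1}^4\).*

(b) \(\bar P(G^c)\le Cs_k^{-2}\) *and* \(\bar P(G)\ge1/C\).

(c) \(EY\le Cs_k^{-2}\) *and* \(ED\le C\).

**Proof.** (a) Let \(Q_k\) be the block of \(Q\) belonging to the first \(k\) coordinates. Under \(\bar P\), \(y\) is \(Q_k^{-1}W_{\le k}\) plus an independent centered normal vector with covariance \(Q_k^{-1}\). Each real coordinate of \(y\) or \(W-Qy\) is thus \(\langle W,u\rangle\), with \(u\) nonrandom and \(|u|\le C\), plus an independent normal variable of bounded variance. Now \(\langle W,u\rangle\) is a sum of independent centered terms bounded by \(C\sqrt{N/n}\), with total variance at most \(C\). Its exponential moments are therefore bounded. The claims about \(\Psi\) follow from the inequalities of Jensen and Minkowski, since \(\sum_{l>k}s_l\le s_{k+1}/(1-q)\).

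(b) By (a), \(\bar P(G^c)\le C\sum_{j\le k}e^{-\epsilon\sqrt{s_j}}\le Cs_k^{-2}\).

For the second bound, consider the last \(J\) coordinates of \(y\), or all of them if \(k<J\). With probability at least \(1/2\), their conditional mean has squared norm at most \(CJ\). Their conditional covariance has eigenvalues in \([1/C,C]\). Hence they all have modulus at most \(\epsilon\) with \(\bar P\)-probability at least \(e^{-CJ}\). The earlier coordinates have \(s_j\ge q^{-J}\), so the probability that any of them violates its constraint is at most \(C\exp(-\epsilon q^{-J/2}/2)\). Take \(J\) to be a large constant.

(c) Split \(G^c\) according to the first index \(j\) at which a constraint fails, and put \(m=k-j+1\). Let \(u\) be uniform on the unit polydisc in coordinates \(j,\dots,k\). The mean of \(\log L(y+u)\) is at least \(\log L(y)-Cm\). The mean of \(\Psi(y+u)\) is at least \(\Psi(y)\), by convexity. On this part of \(G^c\), (6.1) and Jensen's inequality therefore give
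\[
L(x)\le e^{Cm}\int_{|y_j'|>\epsilon\sqrt{s_j}-1}(Le^\Psi)(y_1,\dots,y_{j-1},y_j',\dots,y_k')\,dy_j'\cdots dy_k'.
\]
The right side depends only on \(y_1,\dots,y_{j-1}\). These satisfy their constraints, so their \(\Lambda\)-density is at most \(C\varpi_{j-1}^0\prod_{i=1}^{j-1}s_i^{-2}\). Also \(\varpi_{j-1}^0/\varpi_k^0\le C^m\). Integration yields
\[
Y\le\sum_{j=1}^k(Cs_j^2)^{k-j+1}\int_{|y_j|>\epsilon\sqrt{s_j}-1}e^\Psi\,d\Gamma.
\]
Since \(s_j\ge q^{-(k-j)}\), the factor before the integral is at most \(\exp(C(1+\log s_j)^2)\). By (a) and the Cauchy–Schwarz inequality, the integral has mean at most \(C\exp(-\epsilon\sqrt{s_j}/2)\). Thus \(EY\le C\sum_{j\le k}s_j^{-2}\le Cs_k^{-2}\). Finally, \(D\le Y+C\int e^\Psi d\Gamma\) by (6.1) and (6.3). □

Write \(\operatorname{Var}_n(c_j)=\int|c_j-c_j(\hat\omega_n)|^2\,d\hat\Lambda\).

**Lemma 6.5.** *For \(j=k_n\) and \(j=k_n+1\), \(E\operatorname{Var}_n(c_j)\ge\min(1,s_j^{-2})/C\).*

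**Proof.** Take \(k=k_n\) and \(s^*=1\). The measure \(dP\,d\Lambda^\circ\) has mass at least a constant \(m_0>0\), by Lemma 6.4(b). Choose a constant \(A\) so that it gives mass at most \(m_0/4\) to \(\{D>A\text{ or }\Psi>A\}\). Let
\[
F=\{|c_j-c_j(\hat\omega_n)|\le t\min(1,1/s_j)\}.
\]
For a small constant \(t\), we have \(\Lambda^\circ(F)\le m_0/4\) whatever the data. For \(j=k\), this holds because \(y_k\) has a bounded density under \(\Gamma\). For \(j=k+1\), it follows from (2.2), the bound \(v_k\ge a/2\) on \(G\), and Lemma 6.2(a).

By (6.1) and (6.3), \(d\Lambda^*\ge e^{-\Psi}d\Lambda^\circ/(CD)\). Hence \(E\Lambda^*(F^c)\ge m_0e^{-A}/(2CA)\). By Lemma 6.3, \(E\hat\Lambda(F^c)\) is also bounded below, which proves the lemma. □

The last lemma is a discrete form of the familiar fact that the derivative of a posterior mean in a normal observation is proportional to the posterior variance.

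**Lemma 6.6.** *For every \(j\ge1\), \(R_{n+1}\ge\sqrt n\,\lambda_j\,E\operatorname{Var}_n(c_j)-C\delta_n\).*

**Proof.** Write \(\hat c=c_j(\hat\omega_n)\), \(\hat c_+=c_j(\hat\omega_{n+1})\), \(\hat p=p_{\hat\omega_n}\) and \(\phi(x)=e^{ijx}-Ee^{ijX_1}\). Bayes' formula gives
\[
\hat c_+-\hat c=\int(c_j-\hat c)\,\frac{p_\omega-p_0}{\hat p}(X_{n+1})\,d\hat\Lambda.
\]
Multiply by \(\phi(X_{n+1})\) and integrate over \(X_{n+1}\). Replacing the resulting factor \(p_0/\hat p\) by one costs at most \(C\int\|p_\omega-p_0\|_2^2\,d\hat\Lambda\). Also \(\int\phi\,(p_\omega-p_0)\,d\mu=\lambda_j\overline{(c_j-c_j^0)}\). Lemma 6.3 therefore gives
\[
E\,\phi(X_{n+1})\hat c_+=\lambda_jE\operatorname{Var}_n(c_j)+O\big((\log n)^2/n\big).
\]
By symmetry, the left side equals \((n+1)^{-1}E\big[(\hat c_+-c_j^0)\sum_{i\le n+1}\phi(X_i)\big]\). Its modulus is at most \(R_{n+1}/\sqrt{n+1}\), by the Cauchy–Schwarz inequality. □

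**Proof of Theorem 3.1.** Lemmas 6.5 and 6.6 give \(R_{n+1}\ge r_n/C-C\delta_n\). Since \(r_{n+1}\le\sqrt2\,r_n\), the lower bound follows.

For the upper bound, take \(k=k_n\) and \(s^*=1\). Let \(F\) be the event \(\int_Ge^{-\Psi}d\Gamma\ge1/2\). On its complement \(\Gamma(G^c)+\int\Psi\,d\Gamma>1/2\), so
\[
P(F^c)\le8\big(\bar P(G^c)+\bar E\Psi^2\big)\le Cr_n^2.
\]
On \(F\) we have \(D\ge1/C\). Decompose
\[
\begin{aligned}
MD(\omega^*-\omega_0)={}&\int_{G^c}(\omega-\omega_0)L(x)\,d\Lambda+\int_G(\omega-\omega_0)\big(L(x)-L(y)\big)\,d\Lambda\\
&+\int_G\big(E_\Lambda(\omega\mid y)-\omega_0\big)L(y)\,d\Lambda.
\end{aligned}
\]
By (6.1), (6.3), Lemma 6.2(c) and \(Y\le D\), it follows that on \(F\),
\[
\|\omega^*-\omega_0\|\le C\Big\{\min(1,Y)+\int\Psi e^\Psi\,d\Gamma+\eta_k+\sum_{j=1}^ks_j^{-1}\int|y_j|\,d\Gamma\Big\}.
\]
By Lemma 6.4, the four terms have \(L_2(P)\) norms at most \(C/s_k\), \(Cs_{k+1}\), \(\eta_k\) and \(C/s_k\). Lemma 6.3 allows \(\omega^*\) to be replaced by \(\hat\omega_n\) at a cost of \(C\delta_n\). □

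**Proof of Theorem 3.2.** Use the construction before Lemma 6.4 with \(k=j-1\) and \(s^*=2s\). Then \(s_k\to\infty\) and \(s_{j+1}\to0\), so \(EY\to0\) and \(\bar P(G^c)\to0\). Put
\[
\xi=s\gamma_j\exp\int\log g\,d\mu.
\]
By (2.2), (6.2) and Lemmas 6.1 and 6.2(b), uniformly on \(G\),
\[
\varpi_k/\varpi_k^0\to1,\qquad\|B_k\omega-\omega_0\|\to0,\qquad x_j-\xi\to0,\qquad\int|b_k-b_k^0|\,d\mu\to0.\tag{6.4}
\]
For the last limit, use \(|b_k-b_k^0|\le2|\Phi_k-\Phi_k^0|/|\Phi_k^0|\) on the circle and \(\|1/\Phi_k^0\|_2^2=1/v_k^0\).

Let \(Q_{jj}\) be the \(j\)th diagonal \(2\times2\) block of \(Q\), and define
\[
H(y,\gamma_j)=\exp\{\langle(W-Qy)_j,\xi\rangle-\tfrac12\langle\xi,Q_{jj}\xi\rangle\}.
\]
On \(G\), the logarithms of \(L(x)/L(y)\) and \(H\) differ by at most
\[
o(1)\big(1+|(W-Qy)_j|\big)+2\sum_{l>j}s_l|(W-Qy)_l|.
\]
Lemma 6.4(a) then gives \(E\int|L(x)/L(y)-H|\,d\Lambda^\circ\to0\). By (6.3), \(D\omega^*=\int\omega H\,d\Lambda^\circ+o_P(1)\) in total variation.

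By Proposition 2.1(c) and (2.1), the conditional mean of \(\omega\) given \((y,\gamma_j)\) is \(B_j\omega=\mathcal P(\gamma_jzb_k)\,B_k\omega\). Hence the conditional mean of \(\omega H\) given \(y\) is \(J_y(zb_k)\,B_k\omega\), where
\[
J_y(w)=\int\mathcal P(\gamma w)H(y,\gamma)\,d\nu=\int\mathcal P(\gamma)H(y,\gamma\bar w)\,d\nu.
\]
Since \(\int\mathcal P\,d\nu=1\), the supremum and Lipschitz constant of \(J_y\) on the circle are at most \(C\exp(C|(W-Qy)_j|)\). By (6.4) and Lemma 6.4(a), we may thus replace \(B_k\omega\) by \(\omega_0\), replace \(b_k\) by \(b_k^0\), and drop the restriction to \(G\). This gives
\[
D\omega^*=\Big(\int J_y(zb_k^0)\,d\Gamma(y)\Big)\,\omega_0+o_P(1).\tag{6.5}
\]
Gaussian integration yields \(\int H\,d\Gamma=\exp\{\langle\zeta,\xi\rangle-\frac12\langle\xi,\Sigma\xi\rangle\}\), where
\[
\zeta=W_j-Q_{j,\le k}Q_k^{-1}W_{\le k},\qquad\Sigma=Q_{jj}-Q_{j,\le k}Q_k^{-1}Q_{\le k,j}=\operatorname{Cov}\zeta.
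\]

We next find the limit of \(\Sigma\). For fixed \(\xi\in\mathbb C\), \(\langle\xi,\Sigma\xi\rangle\) is the minimum of \(\int T_x^2/p_0\,d\mu\) over \(x\) with \(x_j=\xi\) and \(x_l=0\) for \(l>j\). Let \(\Delta\) be the outer function with \(|\Delta|^2=1/p_0\) and \(\Delta(0)=\exp(-\frac12\int\log p_0\,d\mu)\). Put \(u=2\operatorname{Re}(\xi\Delta(0)z^j/\bar\Delta)\). For each such \(x\), \(\int T_xz^{-j}\bar\Delta\,d\mu=\xi\Delta(0)\), and so \(\int T_xu/p_0\,d\mu=2\Delta(0)^2|\xi|^2\). By the Riemann–Lebesgue lemma, \(\int u^2/p_0\,d\mu\) tends to the same value. Therefore, uniformly in \(x\),
\[
\int\frac{T_x^2}{p_0}\,d\mu=\int\frac{(T_x-u)^2}{p_0}\,d\mu+2\Delta(0)^2|\xi|^2+o(1).
\]
Truncating the Taylor series of \(1/\Delta\) at degree \(j-1\) shows that the minimum of the first term on the right tends to zero. Thus \(\Sigma\) tends to \(2\Delta(0)^2\) times the identity.

The summands of \(\zeta\) are bounded by \(C\sqrt{N/n}\). By the Lindeberg theorem, \(Z_n=\zeta/(2\Delta(0))\) converges in law to \(Z\). Moreover, uniformly in \(\gamma\),
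\[
\int H(y,\gamma)\,d\Gamma=\exp\{|Z_n|^2-|Z_n-\tau\gamma|^2+o(1)\}.\tag{6.6}
\]

For every \(|\gamma|<1\), \(\mathcal P(\gamma zb_k^0)\,B_k\omega_0\) is a probability. Expanding \(\mathcal P\) shows that \(zb_k^0\) is uniformly distributed under \(B_k\omega_0\). Hence, for bounded Borel \(\psi\),
\[
\Big|\int\psi(zb_k^0)\,d\omega_0-\int\psi\,d\mu\Big|\le C\beta_k\sup|\psi|.\tag{6.7}
\]
Insert (6.6) in (6.5) and take total masses, using (6.7). This gives
\[
D=\int e^{|Z_n|^2-|Z_n-\tau\gamma|^2}\,d\nu+o_P(1),
\]
and the integral is at least \(e^{-\tau^2}\) by Jensen's inequality. Dividing (6.5) by \(D\) and applying Lemma 6.3 proves (3.2).

A second use of (6.7) gives \(\|\hat\omega_n-\omega_0\|=\int|K_{Z_n}-1|\,d\mu+o_P(1)\), and the limit law follows by continuity. Finally, \(\int\bar wK_Z(w)\,d\mu\) is the mean of \(\gamma\) under the law proportional to \(e^{-|Z-\tau\gamma|^2}d\nu\). Pairing \(\gamma\) with \(-\gamma\) shows that this mean is nonzero when \(Z\ne0\). Hence \(K_Z\) is almost surely nonconstant. □
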